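# The Limits of Linear Pricing in Subsidized Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Candelas, Immorlica, and Lucier (2026), privately informed firms buy inspection tokens at a linear price and use them to subsidize a consumer's search. We determine how much the platform can gain by replacing that price with any mechanism that does not charge firms for matches. Linear prices are evaluated at the equilibrium those authors select. Let $u$ be the consumer's match value and $c$ her inspection cost. The worst-case ratio of optimal to linear revenue is exactly $1+\max\{1,u/c\}$, and a menu of two token bundles approaches it. For regular type distributions the ratio is exactly $2$ when $u\le 2c$, and with $n$ firms it is $\sqrt{u/(2(n-1)c)}$ up to an additive constant. Under an increasing generalized failure rate it is exactly $\max\{e/(e-1),u/c\}$. In this last class, no revenue-maximizing price leads to inspection of a negative virtual value, so the excess-search theorem of Candelas et al. does not hold as stated.

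## 1 Introduction

A token price does two jobs. When firms pay for a consumer's inspections, the price determines which firms can afford to be considered. It also limits what the best firms can spend, since no firm can cover more than the whole inspection cost. A platform would like to set these two margins separately, but a linear price moves them together.

Candelas, Immorlica, and Lucier (2026), henceforth CIL, introduce this market. In the equilibrium they select, low types stay out, intermediate types separate, and high types pool at the full subsidy. CIL then study the revenue-maximizing token price. They do not compare it with other ways of selling attention.

We ask three questions. How much more could the platform earn with a different mechanism? Do the usual distributional assumptions close the gap? And does the best linear price induce too much search?

Section 3 answers the first question. The worst-case ratio is $1+\max\{1,u/c\}$. The upper bound rests on a *pool-or-separate principle*. Given any type, the platform can choose a price at which the pool starts at that type, or a price at which that type separates. Whenever the first price earns too little, the second earns enough. The lower bound is a market in which a premium bundle and a basic bundle collect two sources of revenue that no single price can combine.

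Section 4 turns to the second question. The table collects the results. IGFR stands for increasing generalized failure rate.

| Type distributions | Worst-case ratio of optimal to linear revenue |
|---|---|
| Arbitrary | $1+\max\{1,u/c\}$ |
| Regular, with $u\le 2c$ | $2$ |
| Regular, with $n$ firms | $\sqrt{u/(2(n-1)c)}$, plus a term in $[-\tfrac12,4]$ |
| IGFR | $\max\{e/(e-1),u/c\}$ |

Section 5 takes up the third question. CIL's Theorem 4 states that, under regularity, an optimal price exists and some negative virtual values are inspected at it. We show that this conclusion fails for every IGFR distribution, including the uniform. Section 6 concludes, and the appendices contain the remaining proofs.

**Relation to the literature.** The model and its equilibrium are due to CIL, who build on Weitzman (1979) and Athey and Ellison (2011). The closest economic idea is in Eliaz and Spiegler (2011). Their search engine may admit poor firms to generate more clicks, and its profit depends on the ratio of marginal to average relevance. Our basic bundle exploits this effect.

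A second strand compares posted prices with optimal auctions. For one item and identically distributed bidders, the worst-case ratio is $e/(e-1)$ under regularity and $2$ without it (see Chawla et al., 2010; Dütting et al., 2016; Hartline, Chapter 4). We borrow its revenue curves (Myerson, 1981; Bulow and Roberts, 1989), its ex ante upper bound, and its examples that mix rare high types with common low types. Its guarantees do not apply directly, because a token price induces a bidding game whose reserve and cap are tied together by the consumer's incentives. The answers differ as well. Here the factor $2$ already occurs for regular distributions, and the ratio grows with $u/c$.

Recent work also prices inspections. Chawla et al. (2026) find a tight logarithmic loss from uniform fees in Pandora's box problems. Liu, Zhang, and Wang (2026) find exact harmonic ratios when sellers also pay commissions. In both papers the fee falls on the searcher, and the distribution of each product's value to her is public. In our setting firms pay the fee, match probabilities are private, and payments act as signals.

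## 2 Environment

There are $n\ge2$ firms. Each privately observes its match probability $t\in[0,1]$, drawn independently from $F$. The density $f$ is positive and piecewise continuous on $(0,1)$. A match is worth $1$ to the firm and $u>0$ to the consumer, who searches sequentially at cost $c>0$ per inspection. Each firm offers a subsidy in $[0,c]$ and, if inspected, pays the platform $p>0$ per unit of subsidy. As in CIL, the platform maximizes gross revenue. Write $\kappa=u/c$. Monotonicity is weak unless stated otherwise.

For a type $t$, define
$$N(t)=n(1-F(t)),\qquad M(t)=n\int_t^1y\,dF(y),\qquad R(t)=tN(t).$$
Thus $N$ is the expected number of firms above $t$, and $M$ is the expected number of them that would match.

A firm's *attention* is its probability of being inspected. Type $t$ receives attention $q(t)$ if firms are inspected in descending order of type. A member of the pool $[t,1]$ receives $a(t)$ if the pool is inspected first, in random order. These are
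$$q(t)=\Big(1-\frac{M(t)}n\Big)^{n-1},\qquad a(t)=\int_0^1\Big(1-\frac{zM(t)}n\Big)^{n-1}dz=\frac{1-(1-M(t)/n)^n}{M(t)}.$$

Let $\psi(t)=t-(1-F(t))/f(t)$ be the virtual value. We call $F$ *regular* if $\psi$ is increasing, and *IGFR* if $\psi(t)/t$ is increasing (Lariviere, 2006). Since $dR/dN=\psi$ and $dR/dM=\psi/t$, these conditions say that $R$ is concave in $N$ and in $M$, respectively. Let $t^*\in(0,1)$ be the smallest maximizer of $R$. Under either condition, $\psi$ is negative below $t^*$, and it is nonnegative and increasing above $t^*$.

### 2.1 Linear Pricing

We evaluate each price at CIL's *reasonable equilibrium*. We use only the following description of its outcome (CIL, Section 4).

Let $B=pc$ be the cost of a full subsidy. The lowest inspected type $r$ breaks even and leaves the consumer indifferent, so $r/p=c-ur$. Hence
$$r=\frac{B}{1+\kappa B}<\frac1\kappa. \tag{1}$$
CIL display this cutoff for $u=1$. If $r\ge1$, no firm is inspected. The pooling cutoff $\bar t$ is the zero in $(B,1)$ of
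$$H_B(t)=(t-B)a(t)-\int_r^tq(y)\,dy,$$
and $\bar t=1$ if there is none. The function $H_B$ is negative at $B$ and strictly increasing thereafter, because $a$ is increasing and exceeds $q$.

Equilibrium attention $x_p(y)$ equals $0$ below $r$, $q(y)$ on $[r,\bar t]$, and $a(\bar t)$ above $\bar t$. Type $y$ earns the rent $\int_0^yx_p$ and pays $yx_p(y)-\int_0^yx_p$ in expectation. Therefore
$$\mathrm{Rev}(p)=n\int_0^1\psi x_p\,dF,\qquad \mathrm{LIN}:=\sup_{p>0}\mathrm{Rev}(p).$$

The revenue from full separation above a type $t$ is
$$\mathrm{SEP}(t)=n\int_t^1\psi q\,dF=R(t)q(t)+\int_t^1R\,dq. \tag{2}$$
Letting $p\to\infty$ gives
$$\mathrm{LIN}\ge \mathrm{SEP}(1/\kappa)\quad\text{if }\kappa>1. \tag{3}$$
The probability of matching with a firm above $t$ does not depend on how those firms are ordered. So, for $t\in[r,\bar t]$,
$$n\int_t^1x_p(y)\,y\,dF(y)=n\int_t^1q(y)\,y\,dF(y)=M(t)a(t). \tag{4}$$
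We often combine (4) with Chebyshev's inequality: two increasing functions of a random variable have nonnegative covariance.

### 2.2 The Benchmark

A *mechanism* collects reports and chooses a possibly random ordered list of some of the firms. The consumer follows the list until she finds a match. Firms pay report-dependent fees, up front or upon inspection. As in CIL, a firm's payment cannot depend on whether its own product matches; otherwise a fee of $1$ per match would extract all producer surplus.

Let $\mathrm{OPT}$ be the supremum of revenue over Bayesian incentive compatible, interim individually rational mechanisms. The benchmark includes position auctions and nonlinear token tariffs.

**Lemma 1.** *If $\alpha,\beta\ge0$ and $R(t)\le\alpha+\beta M(t)$ for all $t$, then $\mathrm{OPT}\le\alpha+\beta$.*

*Proof.* Firm $i$'s interim attention $x_i$ is increasing, so it defines a measure $dx_i$ on $[0,1]$ of mass at most one. By Myerson's payment identity, revenue is at most
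$$\frac1n\sum_i\int R\,dx_i\le\alpha+\frac\beta n\sum_i\int M\,dx_i=\alpha+\beta\sum_i\mathbb E[t_ix_i(t_i)].$$
The last sum is the probability of a match. ∎

## 3 The Pool-or-Separate Principle

How much revenue can a single price leave uncollected? Our main result gives the exact answer.

**Theorem 1 (Tight Revenue Ratio).** *Fix $u,c>0$.*

1. ***Guarantee.** For all $n\ge2$ and all $F$, $\ \mathrm{OPT}\le(1+\max\{1,\kappa\})\,\mathrm{LIN}$.*
2. ***Tightness.** For every $C<1+\max\{1,\kappa\}$, there are $n$, $F$, and a menu of two token bundles with an equilibrium that earns more than $C\cdot\mathrm{LIN}$. The consumer remains free to inspect any firm in any order.*

By Lemma 1, the guarantee follows if, for each type $t$, linear pricing earns at least $R(t)/(\max\{1,\kappa\}+M(t))$. Charging exactly $t$ per inspection and ordering the firms at random would achieve this. A token price cannot do so, because its reserve always lies strictly below its cap. We therefore use two different prices.

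### 3.1 Two Prices for Each Type

Fix $t\in(0,1)$ and drop it as an argument of $N,M,R,q,a$. Let $Y$ be a type drawn conditional on $Y\ge t$, and put
$$d=a-q,\qquad k=\frac{1-q}{a},\qquad J=\mathbb E[q(Y)]-q.$$
Since $Ma=1-(1-M/n)q\ge1-q$, we have $k\le M$.

The first price starts the pool at $t$. To attract type $t$ into the pool, the platform must set the cap below $t$. The discount is small when the attention $d$ gained by joining is large. For $j\in\{1,2\}$, the relevant condition is
$$d^2(1+d+jt)\ge jtq. \tag{P$_j$}$$

**Lemma 2 (Pooling).** *Always $\mathrm{LIN}\ge Rd$. If $(\mathrm P_j)$ holds, $\ell\ge1$, and $\kappa\le j\ell$, then $\mathrm{LIN}\ge R/(\ell+k)$.*

*Proof.* Suppose a cap $B_0\in(0,t)$ and its reserve $r_0$ satisfy $(t-B_0)a\ge(t-r_0)q$. Then $H_{B_0}(t)\ge0>H_t(t)$, so some $B\in[B_0,t)$ has $\bar t=t$. At that price the pool alone pays $NBa\ge NB_0a$.

The choice $B_0=td/a$ gives the first claim. For the second, let $\eta=\ell a-q\ge\ell d$ and $B_0=t/(1+\eta)$. By (1),
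$$(t-B_0)a-(t-r_0)q=B_0\Big[\eta d-\frac{\kappa tq}{1+\eta+\kappa t}\Big]\ge\ell B_0\Big[d^2-\frac{jtq}{1+d+jt}\Big]\ge0.$$
Since $1+\eta=a(\ell+k)$, we have $NB_0a=R/(\ell+k)$. ∎

The second price moves the reserve as close to $t$ as (1) permits.

**Lemma 3 (Separation).** *We have $\mathrm{LIN}\ge R\big[q\min\{1,1/(\kappa t)\}+J\big]$ and $\mathrm{SEP}(t)\ge R(q+J)$.*

*Proof.* Take a price with $r\le t\le\bar t$. Attention is increasing, so each type $y\ge t$ pays at least $tx_p(y)-(t-r)q$. By (4) and Chebyshev's inequality, $a(\bar t)$ is at least the average of $q(y)$ over the pool. Thus $\mathbb E[x_p(Y)]\ge q+J$, and $\mathrm{Rev}(p)\ge R[qr/t+J]$.

Choose $r=t$ if $\kappa t<1$, and let $p\to\infty$ otherwise. The same calculation with $r=t$ and no pool bounds $\mathrm{SEP}(t)$. ∎

Separation can earn little when the firms above $t$ are far better than $t$, since search then ends after few inspections. But $(\mathrm P_j)$ fails only when $t$ is large relative to $d$, and this limits how much better those firms can be. The next lemma, proved in Appendix A.1, shows that the two cases leave no gap.

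**Lemma 4 (Pool or Separate).**

*(i) If $(\mathrm P_1)$ fails, then $q+J\ge\frac1{1+k}$ and $\frac q{\kappa t}+J\ge\frac1{\kappa+k}$.*

*(ii) If $(\mathrm P_2)$ fails, $F$ is regular, and $t\ge t^*$, then $q+J\ge\frac1{1+k}$.*

*Proof of Theorem 1, part 1.* Let $\ell=\max\{1,\kappa\}$. If $(\mathrm P_1)$ holds, Lemma 2 gives $\mathrm{LIN}\ge R/(\ell+k)$. If it fails, Lemmas 3 and 4(i) give the same bound: use the first inequality when $\kappa t\le1$ and the second when $\kappa t>1$. Hence $R(t)\le \mathrm{LIN}\cdot(\ell+M(t))$ for every $t$, and Lemma 1 applies. ∎

### 3.2 A Market with Two Sources of Revenue

The tight market has a rare strong firm and a very large supply of weak firms. The strong firm will pay a high fee to be inspected first. Weak firms pay tiny fees, but the consumer inspects many of them before she matches. A price low enough to admit the weak firms caps the strong firm's payment near zero. A high price excludes them, and by (1) it collects at most about $1/\kappa$ from a strong firm that has no rival.

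The next lemma bounds the revenue of all prices at once.

**Lemma 5.** *For $0<\delta<\min\{1,1/\kappa\}$,*
$$\mathrm{LIN}\le\max\Big\{\frac1{1-\kappa\delta},\,1+\frac{M(\delta)}\delta\Big\}\cdot\sup_{0<r<\min\{1,1/\kappa\}}R(r)a(r).$$

*Proof.* By (4) and Chebyshev's inequality, the expected number of inspections is at most $N(r)a(r)$. Each brings in at most $B=r/(1-\kappa r)$, which handles $r\le\delta$. Type $y\ge r$ earns a rent of at least $(y-r)q(r)$. Its payment per inspection is therefore at most $y-(y-r)q(r)\le r+M(r)$, which handles $r\ge\delta$. ∎

Now fix cutoffs $0<t_2<t_1<1$ with $\kappa t_2<1$, and write $M_i=M(t_i)$. If the tiers $[t_1,1]$ and $[t_2,t_1)$ are searched in turn, each in random order, they receive attention
$$a_1=a(t_1),\qquad a_2=\frac{(1-M_1/n)^n-(1-M_2/n)^n}{M_2-M_1}<a_1.$$
The platform offers two bundles, each paid for upon inspection:

- A *basic* bundle gives the subsidy $c-ut_2$ for the fee $t_2$.
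- A *premium* bundle gives the subsidy $c$ for the fee $t_1-(t_1-t_2)a_2/a_1$.

Both cutoff types are indifferent, so single crossing sorts the firms into the intended tiers. A firm's Weitzman index is $u$ minus the ratio of its net inspection cost to its expected type. The index equals $u$ for premium firms, lies in $(0,u)$ for basic firms, and is negative for firms that buy nothing. The proposed search order is therefore optimal. Every action is on path, so the equilibrium does not depend on off-path beliefs. Its revenue is
$$R(t_1)(a_1-a_2)+R(t_2)a_2. \tag{5}$$

Appendix A.2 constructs markets, indexed by $\varepsilon\to0$, in which the two terms of (5) are asymptotic to $\max\{1,\kappa\}\varepsilon$ and $\varepsilon$, while $\mathrm{LIN}\le(1+o(1))\varepsilon$. This proves part 2 of Theorem 1.

## 4 Revenue Under Distributional Restrictions

CIL assume regularity in their analysis of the platform. It does not improve the worst case when $u\le c$, but it does when search is cheaper.

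**Theorem 2 (Regular Types).** *Fix $u,c>0$.*

1. *If $\kappa\le2$, the supremum of $\mathrm{OPT}/\mathrm{LIN}$ over $n\ge2$ and regular $F$ equals $2$.*
2. *For any $\kappa$ and $n\ge2$, let $S=\sqrt{\kappa/(2(n-1))}$. The supremum of $\mathrm{OPT}/\mathrm{LIN}$ over regular $F$ lies in $[S-\frac12,\,S+4]$.*

To see where the square root comes from, suppose all types are close to a small number $t$. The platform could charge about $t$ per inspection. A linear price collects at most $1/\kappa$ through the reserve and about $(n-1)t/2$ through competition. The ratio is largest when these two amounts are equal.

Regularity orders firms by virtual value per inspection. A firm uses up the consumer's attention only when it matches, however, so the platform wants to order firms by virtual value per match, $\psi(t)/t$. Under IGFR this agrees with the order of types.

**Theorem 3 (IGFR Types).** *Fix $u,c>0$. The supremum of $\mathrm{OPT}/\mathrm{LIN}$ over $n\ge2$ and IGFR distributions equals $\max\{e/(e-1),\kappa\}$.*

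Appendix B proves both theorems. Together they show that neither class contains the other: regularity gives the worse ratio for small $\kappa$, and IGFR gives the worse ratio for large $\kappa$.

## 5 Discussion: Excess Search

CIL argue that the platform cuts its price to enlarge the pool, and so admits firms with negative virtual values. A larger pool raises revenue only if it moves matches toward firms with higher $\psi(t)/t$. Under IGFR it cannot do so.

**Theorem 4 (No Negative Virtual Values).** *Let $F$ be IGFR. If a type with $\psi<0$ is inspected with positive probability at price $p$, in the sense that $r<t^*$, then a slightly higher price earns strictly more. In particular, if $\kappa t^*\ge1$, no revenue-maximizing price exists.*

*Proof.* Take $p'>p$ with reserve $r'<\min\{t^*,\bar t\}$. For $t\ge B$,
$$\frac{\partial H_B(t)}{\partial B}=-a(t)+\frac{q(r)}{(1+\kappa B)^2}<0,$$
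so the pooling cutoff weakly rises. Attention changes in at most two regions. On $[r,r')$ it falls to zero, which strictly raises revenue because $\psi<0$ there. Above $\bar t$, the constant $a(\bar t)$ is replaced by the increasing function $x_{p'}$. By (4), the two have the same mean under the measure $y\,dF(y)$. Since $\psi(y)/y$ is increasing, Chebyshev's inequality shows that $\int_{\bar t}^1\psi x\,dF$ does not fall. The last claim follows from (1). ∎

The uniform distribution is both regular and IGFR, so it is a counterexample to CIL's Theorem 4. Their figures use this distribution with $u=1$ and $c=1/2$. There $\kappa t^*=1$, and no price is optimal.

## 6 Concluding Remarks

Linear token pricing faces two constraints. It ties the entry fee to the highest possible fee, and it cannot exclude a firm whose type justifies an unsubsidized inspection. Together these cost the platform a factor of exactly $1+\max\{1,u/c\}$ in the worst case. In each class we consider, the worst-case loss grows without bound as inspection becomes cheap, which is the relevant direction for search by AI agents.

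The comparison concerns gross revenue at CIL's selected equilibrium. For regular distributions with $u>2c$, we have determined the ratio only up to an additive constant, and its exact value remains open.

## References

Athey, S., and G. Ellison (2011). Position auctions with consumer search. *Quarterly Journal of Economics* 126.

Bulow, J., and J. Roberts (1989). The simple economics of optimal auctions. *Journal of Political Economy* 97.

Candelas, S., N. Immorlica, and B. Lucier (2026). Subsidizing sequential search. arXiv:2605.28985.

Chawla, S., D. Christou, T. Dang, and Z. Huang (2026). Pricing Pandora's boxes: Revenue maximization in sequential information acquisition. arXiv:2607.23359.

Chawla, S., J. Hartline, D. Malec, and B. Sivan (2010). Multi-parameter mechanism design and sequential posted pricing. *STOC*.

Dütting, P., F. Fischer, and M. Klimm (2016). Revenue gaps for static and dynamic posted pricing of homogeneous goods. arXiv:1607.07105.

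Eliaz, K., and R. Spiegler (2011). A simple model of search engine pricing. *Economic Journal* 121.

Hartline, J. *Mechanism Design and Approximation*. Book manuscript.

Lariviere, M. (2006). A note on probability distributions with increasing generalized failure rates. *Operations Research* 54.

Liu, B., S. Zhang, and Z. Wang (2026). Who pays and who ranks? Pricing agent-mediated search on two-sided platforms. arXiv:2612.34773.

Myerson, R. (1981). Optimal auction design. *Mathematics of Operations Research* 6.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.

## A Omitted proofs for Section 3

### A.1 Proof of Lemma 4

**Step 1: notation.** Let $h(z)=(1-zM/n)^{n-1}$ on $[0,1]$. It is convex and log-concave, with $h(0)=1$, $h(1)=q$, and $\int_0^1h=a$. Log-concavity gives $h(z)\ge q^z$. Hence
$$a\ge\frac{1-q}{\ln(1/q)}\ge\sqrt q,\qquad\text{and so}\qquad \frac1q\ge e^k.$$
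Because $-h'/h$ is increasing, $1-q=\int_0^1(-h')\le -h'(1)a/q$. Thus $-h'(1)\ge kq$.

Define
$$s=\frac k{1+k},\qquad w=\frac{2d}{kq}-1,\qquad \xi=\frac{d}{q(1+k)}=\frac{(1+w)s}2.$$
The identity $1=q+kq+kd$ gives
$$\frac1q=(1+k)(1+k\xi)=1+k+\frac{(1+w)k^2}2. \tag{6}$$
Comparing with $e^k$ yields $1+w\ge1+\frac k3+\frac{k^2}{12}\ge\frac23(1+k)$, where the last difference is $(k-2)^2/12$. Since $2\xi-w=1-\frac{1+w}{1+k}$, we obtain
$$w\ge0,\qquad w\ge2\xi-\tfrac13,\qquad k\le3\xi. \tag{7}$$

From $1+d=a(1+k)$ we get $q-d^2=q(1+d)(1-\xi)$. So $(\mathrm P_j)$ fails exactly when $jt(1-\xi)>d^2/q$. By (6), $d^2/q=\xi^2/(1-s(1-\xi))$. Failure of $(\mathrm P_j)$ therefore implies
$$\xi<1\quad\text{and}\quad t>\frac{\xi^2}{j\Delta},\qquad\text{where }\Delta=(1-\xi)\big(1-s(1-\xi)\big). \tag{8}$$

**Step 2: a bound on $J$.** Let $Y'$ be an independent copy of $Y$, and put $\mu=\mathbb EY$ and $G=\mathbb E\min\{Y,Y'\}$. The variable $Z=M(Y)/M$ satisfies $q(Y)=h(Z)$. Its density at $M(y)/M$ is $\mu/y\ge\mu$. In particular,
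$$J\ge\mu d\ge td. \tag{9}$$
Also $\mathbb E[1-Z]=\mathbb E[Y'\mathbf 1\{Y'<Y\}]/\mu=G/(2\mu)$. By convexity, $h(z)-q-kq(1-z)\ge0$. Integrating this function against the density of $Z$ gives
$$J\ge\frac{kqG}{2\mu}+\mu\Big(d-\frac{kq}2\Big)=\frac{d\,(G+w\mu^2)}{(1+w)\mu}.$$
Since $\frac1{1+k}-q=sd$, the inequality $q+J\ge\frac1{1+k}$ follows from $G+w\mu^2\ge2\xi\mu$.

Suppose that $G\ge t+\rho(\mu-t)^2$ for some $\rho>0$. It then suffices that the quadratic $t+\rho(\mu-t)^2+w\mu^2-2\xi\mu$ in $\mu$ has nonpositive discriminant. That condition is
$$t\big[\rho(1-2\xi+wt)+w\big]\ge\xi^2. \tag{10}$$

**Step 3: the first inequality in (i).** We have $\mu-t=\int_t^1\Pr(Y>y)\,dy$ and $G-t=\int_t^1\Pr(Y>y)^2dy$. By Cauchy–Schwarz we may take $\rho=1/(1-t)$, and (10) becomes $t[(1-\xi)^2+w]\ge\xi^2$. By (8), it suffices that $(1-\xi)^2+w\ge\Delta$, or
$$w+s(1-\xi)^2\ge\xi(1-\xi).$$
If $\xi\le\frac12$, this follows from $w+s\ge(1+w)s=2\xi$. If $\xi>\frac12$, it follows from $w>\frac23$.

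**Step 4: the second inequality in (i).** By (9) and Cauchy–Schwarz,
$$\Big(\frac q{\kappa t}+J\Big)(\kappa+k)\ge T^2,\qquad\text{where } T=\sqrt{q/t}+\sqrt{tdk}.$$
Let $b=\sqrt q$. Since $a\ge b$, we have $dk=(1-q)(1-q/a)\ge(1-b)^2(1+b)$.

If $b\ge\frac12$, the weighted arithmetic–geometric mean inequality gives
$$T\ge bt^{-1/2}+(1-b)t^{1/2}\ge t^{1/2-b}\ge1.$$
Now let $b<\frac12$. From (8) and $t<1$ we get $\xi^2<1-\xi$, so $\xi<\frac23$. Then $k<2$ by (7), and $q>\frac17$ by (6). Thus $b>\frac13$, and
$$T^2\ge4b(1-b)\sqrt{1+b}\ge\tfrac89\sqrt{4/3}>1.$$

**Step 5: a second value of $\rho$ under regularity.** Let $F$ be regular and $t\ge t^*$. Define $y(v)$ by $N(y(v))=vN$ for $v\in[0,1]$. The derivative of $vy(v)$ is $\psi(y(v))$, which is decreasing in $v$ and lies in $[0,1]$. Hence $vy(v)=\mathbb E\min\{v,V\}$ for some random variable $V\in[0,1]$. Using $\mu=\int_0^1y(v)\,dv$ and $G=\int_0^12vy(v)\,dv$, we find
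$$t=\mathbb EV,\qquad\mu-t=\mathbb E[V\ln(1/V)],\qquad G-t=\mathbb E[V(1-V)].$$

We claim that $v\ln^2v\le(1-v)(\frac12+v)$ on $(0,1]$. With $L=\ln(1/v)$, the claim is
$$\phi(L):=\tfrac12e^L+\tfrac12-e^{-L}-L^2\ge0.$$
Here $\phi'''>0$, $\phi(0)=0$, and $\phi'(0)>0$. At $L=2$ we have $\phi>0.05$, $-0.2<\phi'<0$, and $\phi''>1.5$. On $[0,2]$ the convex function $\phi'$ changes sign once, so $\phi$ rises and then falls, and is nonnegative. For $z\ge0$, Taylor's theorem gives $\phi(2+z)\ge0.05-0.2z+0.75z^2>0$. This proves the claim.

Cauchy–Schwarz now gives $(\mu-t)^2\le(G-t)(\frac12+t)$. We may therefore take $\rho=2/(1+2t)$.

**Step 6: part (ii).** With this $\rho$, condition (10) becomes
$$t\big[2-4\xi-2\xi^2+w(1+4t)\big]\ge\xi^2.$$
By (8) with $j=2$, it suffices that the bracket is at least $2\Delta$. Also $4t\ge2\xi^2/\Delta\ge2\xi^2(1+\xi+s)$. Substituting this bound and $s=2\xi/(1+w)$, we find that the bracket minus $2\Delta$ is at least
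$$\Lambda(w)=w(1+2\xi^2+2\xi^3)+\frac{4\xi(1-2\xi)}{1+w}+4\xi^3-2\xi^2-2\xi.$$
For fixed $\xi$, this is increasing in $w\ge0$, because $4\xi(1-2\xi)\le\frac12$. We apply the two lower bounds on $w$ in (7).

If $\xi\le\frac15$, then $\Lambda(0)=2\xi(1-5\xi+2\xi^2)\ge0$. If $\xi>\frac15$, put $z=3\xi-1>-\frac25$. Expanding gives
$$81(1+3\xi)\,\Lambda(2\xi-\tfrac13)=4-11z+z^2(58+142z)+z^4(46+4z).$$
For $z\le0$, every summand is nonnegative. For $z>0$, the expression exceeds $4-11z+58z^2>0$. ∎

### A.2 Proof of Theorem 1, part 2

**From profiles to distributions.** A *profile* is a continuous, piecewise continuously differentiable function $\tau:[0,\infty)\to(0,1]$ with $\tau(0)=1$, $\tau'<0$, and $\tau\to0$, such that $N\tau(N)$ is increasing for $N\ge1$. Given $n$, define $F$ by letting the type with an expected $N$ firms above it be
$$t=\min\{\tau(N),\,(n-N)/N\},\qquad 0<N\le n.$$
This distribution satisfies the assumptions of Section 2.

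The minimum switches once, at some $N\ge n/2$. Before the switch, $R=N\tau(N)$ and $M=\int_0^N\tau$. After it, both $R=n-N$ and $a$ decrease in $N$. For large $n$ the switch occurs at a type below $1/\kappa$, so the supremum in Lemma 5 need only be checked before the switch. If $N\tau(N)$ is concave, then $R$ is a minimum of concave functions and $F$ is regular.

Suppose that $M\to\infty$ and $R/M\to\beta$ along the profile. Fix $N_1$, and use the menu with $t_1=\tau(N_1)$ and $t_2=\tau(n/2)$. As $n\to\infty$, its revenue (5) tends to
$$R(t_1)\frac{1-e^{-M_1}}{M_1}+\beta e^{-M_1}\ \ge\ \big(R(t_1)+\beta\big)e^{-N_1}. \tag{11}$$

In what follows, $\kappa$ is fixed and $X=1+N/\varepsilon$. We let $n\to\infty$ first and then $\varepsilon\to0$.

**Example A: ratio $2$.** Take
$$\tau_A=(1-\varepsilon)X^{-1}+\varepsilon X^{\varepsilon-1}.$$
Then
$$\frac R\varepsilon=(1-\varepsilon)(1-X^{-1})+\varepsilon(X^\varepsilon-X^{\varepsilon-1}),\qquad M=(1-\varepsilon)\varepsilon\ln X+\varepsilon(X^\varepsilon-1).$$
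The function $R$ is increasing and concave in $N$, so $F$ is regular.

We have $R/\varepsilon\le1+\varepsilon(X^\varepsilon-1)$. For $\varepsilon\le\frac12$, this is at most $M$ when $\varepsilon\ln X\ge2$, and at most $1+7\varepsilon$ otherwise. Since $a\le\min\{1,1/M\}$, it follows that $Ra\le\varepsilon(1+7\varepsilon)$.

Take $\delta=\varepsilon^{1/4}$. Because $\tau_A\le X^{-1/2}$, we have $M(\delta)\le N(\delta)\le\sqrt\varepsilon$. Lemma 5 gives $\mathrm{LIN}\le(1+o(1))\varepsilon$.

For the menu, $\beta=\varepsilon$, and the choice $N_1=\sqrt\varepsilon$ gives $R(t_1)\sim\varepsilon$. By (11), the menu earns at least $(2-o(1))\varepsilon$. This holds for every $\kappa$ and settles the case $\kappa\le1$.

**Example B: ratio $1+\kappa$ for $\kappa>1$.** Let $g$ be the piecewise linear function through $(0,1)$, $(\kappa\varepsilon,1-\varepsilon)$, and $((1+\varepsilon)\kappa\varepsilon,0)$, and let it vanish thereafter. Take $\tau_B=\max\{\tau_A,g\}$.

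Where $\tau_B=\tau_A$, the value of $R$ is unchanged and $M$ is larger, so $Ra\le\varepsilon(1+7\varepsilon)$. Where $\tau_B=g<1/\kappa$, we have $R\le(1+\varepsilon)\varepsilon$. The bound $N(\delta)\le\sqrt\varepsilon$ still holds for small $\varepsilon$. Lemma 5 again gives $\mathrm{LIN}\le(1+o(1))\varepsilon$.

We still have $\beta=\varepsilon$, and $N_1=\kappa\varepsilon$ gives $R(t_1)\ge(1-\varepsilon)\kappa\varepsilon$. By (11), the menu earns at least $(1+\kappa-o(1))\varepsilon$. ∎

## B Omitted proofs for Section 4

We first treat the case in which the reserve cannot approach $t^*$.

**Lemma 6.** *If $F$ is regular or IGFR and $\kappa t^*>1$, then $\mathrm{OPT}\le\kappa\,\mathrm{LIN}$.*

*Proof.* Let $\psi_+=\max\{\psi,0\}$, which is increasing and vanishes below $t^*$. Any mechanism earns at most
$$\sum_i\mathbb E[\psi_+(t_i)x_i(t_i)]\le\frac1{t^*}\sum_i\mathbb E[\psi_+(t_i)\,t_ix_i(t_i)].$$
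The last sum is the expected value of $\psi_+$ at the matched firm. It is largest when firms are inspected in descending order of type. Hence
$$t^*\,\mathrm{OPT}\le n\int_{t^*}^1\psi(y)\,y\,q(y)\,dF(y)\le\mathrm{SEP}(t^*).$$
For $y\in[1/\kappa,t^*]$ we have $R(y)\ge R(t^*)/(\kappa t^*)$. By (2) and (3), $\mathrm{LIN}\ge\mathrm{SEP}(1/\kappa)\ge\mathrm{SEP}(t^*)/(\kappa t^*)$. ∎

### B.1 Proof of Theorem 2

**Part 1.** Example A gives the lower bound. For the upper bound, Lemma 6 lets us assume $\kappa t^*\le1$. Fix $t\in[t^*,1)$. Then $\mathrm{LIN}\ge R(q+J)$. If $\kappa t\le1$, this is Lemma 3. Otherwise $\psi\ge0$ above $1/\kappa$, so
$$\mathrm{LIN}\ge\mathrm{SEP}(1/\kappa)\ge\mathrm{SEP}(t)\ge R(q+J).$$
If $(\mathrm P_2)$ fails, apply Lemma 4(ii). If it holds, apply Lemma 2 with $j=2$ and $\ell=1$. In both cases $R(t)\le\mathrm{LIN}\cdot(1+M(t))$. The inequality extends to $t<t^*$, where $R$ is smaller and $M$ is larger than at $t^*$. Lemma 1 gives $\mathrm{OPT}\le2\,\mathrm{LIN}$.

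**Part 2, upper bound.** Fix $t\in(0,1)$. We claim that
$$Rq\le(1+S)\,\mathrm{LIN}. \tag{12}$$
If $\kappa t\le1$, this follows from Lemma 3. Otherwise, put $z=\kappa R/n$. The revenue curve is concave in $N$ and vanishes at $N=n$. So for $y\in[1/\kappa,t]$,
$$R(y)\ge R\Big(1-\frac{N(y)}n\Big)\ge R-zR(y),$$
and hence $R(y)\ge R/(1+z)$.

For $y\ge t$, we have $R(y)\ge nt(1-F(y))$ and $dq(y)\ge(n-1)qt\,dF(y)$. Therefore
$$\int_t^1R(y)\,dq(y)\ge\frac{(n-1)qR^2}{2n}=\frac{Rqz}{4S^2}.$$
By (2) and (3),
$$\mathrm{LIN}\ge Rq\Big[\frac1{1+z}+\frac z{4S^2}\Big].$$
The bracket is at least $1/(1+S)$. This is immediate for $z\le S$. For $z>S$, it follows from
$$\frac1{1+S}-\frac1{1+z}\le\frac{z-S}{Sz}\le\frac z{4S^2}.$$
This proves (12).

The inequality $w\ge0$ in (7) holds for every type and says that $kq\le2d$. Thus $1=q+kq+kd\le q+(2+M)d$. Multiply by $R$, and use (12) together with $Rd\le\mathrm{LIN}$ from Lemma 2. We obtain $R\le\mathrm{LIN}\cdot(S+3+M)$, and Lemma 1 gives $\mathrm{OPT}\le(S+4)\,\mathrm{LIN}$.

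**Part 2, lower bound.** We may assume $S>\frac32$, since $\mathrm{OPT}\ge\mathrm{LIN}$. Let $m$ be the mean of $F$. At any price, type $y$ earns a rent of at least $(y-1/\kappa)(1-m)^{n-1}$. Revenue is the match probability minus total rents, so
$$\mathrm{LIN}\le1-(1-m)^n-nm(1-m)^{n-1}+\frac n\kappa\le\binom n2m^2+\frac n\kappa.$$

Let $t_0=1/((n-1)S)$, and take a density on $[0,1]$ proportional to $e^{-|t-t_0|/\varepsilon}$. It is log-concave and hence regular. As $\varepsilon\to0$, the bound above tends to $nt_0/S$. A fee per inspection just below $t_0$, with participants listed in random order, earns in the limit arbitrarily close to
$$1-(1-t_0)^n\ge nt_0\Big(1-\frac1{2S}\Big).$$
The supremum of the ratio is therefore at least $S-\frac12$. ∎

### B.2 Proof of Theorem 3

**Upper bound.** By Lemma 6, assume $\kappa t^*\le1$. Let $t$ be the smallest type with $t\ge t^*$ and $M(t)\le1$. Since $R$ is concave in $M$, it has a supporting line $\alpha+\beta M$ at $M(t)$ with $\alpha,\beta\ge0$. Either $M(t)=1$, or $t=t^*$ and we can take $\beta=0$. In both cases Lemma 1 gives $\mathrm{OPT}\le R(t)$.

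If $\kappa t<1$, use the price with $r=t$. Otherwise $\mathrm{LIN}\ge\mathrm{SEP}(1/\kappa)\ge\mathrm{SEP}(t)$. In both cases $\mathrm{LIN}\ge n\int_t^1\psi x\,dF$ for an increasing function $x$ that satisfies (4). Apply Chebyshev's inequality to $\psi(y)/y$ and $x(y)$ under the measure $y\,dF(y)$. This gives
$$\mathrm{LIN}\ge R(t)a(t)\ge R(t)\frac{1-e^{-M(t)}}{M(t)}\ge\Big(1-\frac1e\Big)R(t).$$

**Example C: ratio $e/(e-1)$.** Use the construction of Appendix A.2 with $\tau_C=X^{\beta-1}$ and $\beta=(e-2)\varepsilon$. Then
$$M=\frac{\varepsilon(X^\beta-1)}\beta,\qquad R=\varepsilon(X^\beta-X^{\beta-1})\le\varepsilon\big(1+(e-2)M\big).$$
The slope $dR/dM$ equals $\beta+(1-\beta)/X$ before the switch and $-1/t$ after it. It decreases in $N$ throughout, so $F$ is IGFR.

The convex function $M/(1-e^{-M})$ lies above its tangent at $M=1$, which is $\frac e{(e-1)^2}(1+(e-2)M)$. Also $a\le\frac n{n-1}\cdot\frac{1-e^{-M}}M$. Hence
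$$Ra\le\frac n{n-1}\cdot\frac{(e-1)^2}{e}\,\varepsilon.$$
As in Example A, Lemma 5 gives $\mathrm{LIN}\le(1+o(1))(e-1)^2\varepsilon/e$. With $N_1=\sqrt\varepsilon$, (11) gives $\mathrm{OPT}\ge(e-1-o(1))\varepsilon$.

**Example D: ratio $\kappa$ for $\kappa>1$.** Take $n=2$ and
$$1-F(t)=\varepsilon^{\,t^\varepsilon}\big(1-t^{1/\varepsilon}\big).$$
With $\gamma=\varepsilon\ln(1/\varepsilon)$,
$$\frac{tf(t)}{1-F(t)}=\gamma t^\varepsilon+\frac{t^{1/\varepsilon}}{\varepsilon(1-t^{1/\varepsilon})}.$$
This is increasing, so $F$ is IGFR. From $1-t^\varepsilon\le\varepsilon\ln(1/t)$ we get
$$\varepsilon\big(1-t^{1/\varepsilon}\big)\le1-F(t)\le\varepsilon t^{-\gamma}.$$
Thus $R(r)\le2\varepsilon r^{1-\gamma}$ and $M(\varepsilon^{1/4})=O(\varepsilon)$. Lemma 5 gives $\mathrm{LIN}\le(1+o(1))\,2\varepsilon/\kappa$.

For fixed $t<1$, a fee of $t$ per inspection, with participants listed in random order, earns $R(t)a(t)\sim2\varepsilon t$. Letting $\varepsilon\to0$ and then $t\to1$ gives the ratio $\kappa$. ∎
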